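\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\trd}{d_{\mathrm{tr}}}
\newcommand{\tvd}{d_{\mathrm{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Agnostic Tomography of Mixtures of Product States\\ with Near-Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic tomography for mixtures of $k$ product mixed states, together with its classical counterpart, robustly learning mixtures of $k$ binary product distributions. For $k=1$, Arulandu, Diakonikolas, Kane and Li gave polynomial-time algorithms with error $O(\opt\log(1/\opt))$, where $\opt$ is the distance from the input to the class. For $k\ge2$, the only polynomial-time guarantee with dimension-independent error that we know of in the literature is $\widetilde O(\opt^{1/6})$, for two balanced classical components. We solve both problems for every constant $k$, up to logarithmic factors in the error.
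\begin{itemize}[leftmargin=*]
\item Given copies of an arbitrary $n$-qubit state, we find a mixture of $k$ product mixed states within trace distance $\opt\cdot\mathrm{polylog}(1/\opt)+\epsilon$ in time $\mathrm{poly}(n/\epsilon)$, using only single-qubit measurements.
\item We give a classical algorithm with the same guarantee, in total variation distance, for mixtures of $k$ binary product distributions.
\end{itemize}
Neither algorithm makes any assumption on the weights, the separation or the marginals of the components. The main structural ingredient is a dimension-free inequality that bounds the trace distance between two mixtures linearly in terms of their low-degree moments.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation}
In agnostic tomography, a learner receives copies of an arbitrary state and must find a description of it that competes with the best one in a given class. Robust distribution learning is the classical version of this task. In both, the difficulty is to run in polynomial time while keeping the error independent of the dimension.

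Arulandu, Diakonikolas, Kane and Li~\cite{ADKL} connected the two subjects and obtained near-optimal algorithms for product mixed states and binary product distributions. They present the first result as a starting point for richer mixed-state classes, and the second as a prerequisite for handling mixtures of product distributions.

Mixtures are the basic way to add correlations to a product model. Classically they are the latent class models of statistics. Quantumly they are the fully separable states with few terms, and they describe a mean-field system that may be in one of several phases. Without corruption, mixtures of $k$ product distributions have long been learnable in polynomial time for constant $k$~\cite{FOS}. The robust problem already appears in~\cite{DKK}, which achieves error $\widetilde O(\opt^{1/6})$ for two components whose marginals are bounded away from $0$ and $1$. Its Gaussian analogue was later solved for every constant $k$~\cite{LM21,BDJ,LM22}. To our knowledge, the product case has remained open for three components, and for two unbalanced ones.

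\paragraph{Summary of Contributions}
We give a proper, polynomial-time algorithm with error $\widetilde O(\opt)$ for mixtures of any constant number of arbitrary product mixed states. The classical result is a special case. Along the way, we show that single-qubit measurements distinguish two such mixtures almost as well as any measurement does.

\subsection{Our Results}

\subsubsection{Agnostic Tomography of Mixtures of Product Mixed States}

\paragraph{Formal Setup}
Let $\cM_{n,k}$ be the set of states $\sum_{a=1}^k w_a\,\pi^a_1\otimes\cdots\otimes\pi^a_n$, where $w$ is a probability vector and the $\pi^a_i$ are arbitrary one-qubit mixed states. For an $n$-qubit state $\rho$, let $\opt=\min_{H\in\cM_{n,k}}\trd(\rho,H)$, where $\trd$ is the trace distance. Error $O(\opt)+\epsilon$ is achievable with polynomially many copies and exponential time~\cite{BO}. We ask:
\begin{center}
\emph{Can a polynomial-time learner come close to this error for every constant $k$?}
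\end{center}

\begin{theorem}[Semi-Agnostic Learner for Mixtures of Product Mixed States]\label{thm:main}
For every $k$ there is an algorithm that, given $\epsilon\in(0,1/2)$ and copies of an arbitrary $n$-qubit state $\rho$, outputs $\widehat H\in\cM_{n,k}$ such that, with probability at least $0.99$,
\[
\trd(\rho,\widehat H)\le O_k\big(\opt\cdot\log^{O(k^2)}(2/\opt)\big)+\epsilon .
\]
It uses $O_k((n/\epsilon)^{\mathrm{poly}(k)})$ copies and time, and makes only single-copy, single-qubit measurements.
\end{theorem}

\paragraph{Discussion}
No algorithm has error below $\opt$, so the bound is optimal up to its logarithmic factor. Already for $k=1$, a nearly logarithmic factor is necessary for efficient Quantum Statistical Query algorithms~\cite{ADKL}. Our measurements are chosen adaptively between copies, which is also unavoidable for single-qubit projective measurements~\cite{ADKL}.

For general states, local measurements can lose a factor exponential in $n$ in distinguishing power~\cite{MWW}. The proof of Theorem~\ref{thm:main} shows that this does not happen in $\cM_{n,k}$.

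\begin{theorem}[Single-Qubit Measurements Nearly Attain the Trace Distance]\label{thm:meas}
Given $H,H'\in\cM_{n,k}$, one can efficiently compute a tensor product $N$ of one-qubit POVMs such that, for every $\eta\in(0,1/2)$,
\[
\trd(H,H')\le O_k\big(\log^{O(k^2)}(1/\eta)\big)\cdot\big(\tvd(NH,NH')+\eta\big).
\]
\end{theorem}

\subsubsection{Robustly Learning Mixtures of Product Distributions}

\begin{theorem}[Semi-Agnostic Learner for Mixtures of Products]\label{thm:classical}
Let $p$ be a distribution on $\{0,1\}^n$, and let $\opt$ be its total variation distance to the set of mixtures of $k$ product distributions. Given i.i.d.\ samples from $p$, a classical algorithm running in time $O_k((n/\epsilon)^{\mathrm{poly}(k)})$ outputs, with probability at least $0.99$, a mixture $\widehat p$ of $k$ product distributions with
$\tvd(p,\widehat p)\le O_k(\opt\cdot\log^{O(k^2)}(2/\opt))+\epsilon$.
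\end{theorem}

Compared with~\cite{DKK}, this allows any constant $k$, removes balancedness, and improves the exponent of $\opt$ from $1/6$ to $1$. For Statistical Query algorithms, the exponent of $n$ must grow with $k$ even without corruption~\cite{CM}.

\subsection{Our Techniques}

The individual components cannot in general be recovered to accuracy $\widetilde O(\opt)$, so we must compare whole mixtures. For Gaussians, Liu and Moitra~\cite{LM22} do this by proving that low-degree moments control the total variation distance, a property they call strong observability. They then alternate between estimating moments and fitting a hypothesis. We follow this outline, but its steps need different proofs here. Unbalanced coordinates destroy hypercontractivity, the relevant norm is not Euclidean, and the components do not commute.

\paragraph{Erasing Qubits}
We first show that keeping only a random $\theta$-fraction of the qubits reduces the trace distance between two mixtures by at most a factor of about $\theta^{O(k^2)}$. The reason is an identity in the spirit of Prony's method. Split the qubits into one block per component, and let $R_a$ reset block $a$ to its state in component $a$. Then $\prod_a(\mathrm{id}-R_a)$ annihilates every component. Erasure brings components that are at logarithmic distance close to a common reference state, and it does not increase the corruption.

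\paragraph{Moments Control Trace Distance}
Near the reference we expand the difference of two mixtures by degree. Restricted to disjoint blocks, each term is a tensor of rank at most $2k$. It is therefore controlled by products of linear tests, which we bound in the norm introduced in~\cite{ADKL}. A second annihilation identity bounds high degrees by low degrees, so the series converges with no dependence on $n$.

\paragraph{Estimating and Fitting Moments}
Let $\eta$ be the corruption level. Given a hypothesis with error $\kappa$, a filter in the style of~\cite{DKK,ADKL} estimates the low-degree moments to error $\tau=\widetilde O(\sqrt{\eta\kappa})$. From the second moments we compute a list that contains the components to accuracy about $\sqrt\tau$. As in~\cite{FOS}, this uses the low rank of the pairwise correlations and guesses a few exceptional coordinates. Linearizing around the right list entry costs only $O(\tau)$, so a convex program finds a proper hypothesis with error $O(\tau)$. Iterating drives $\kappa$ down to $\widetilde O(\eta)$.

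\paragraph{Finding the References}
At $\theta\approx1/n$ all product states are close to the maximally mixed state. We raise $\theta$ geometrically. At each scale we either move the reference closer to the components, or find a test that splits them. The tests are run on qubits that would have been erased anyway.

\subsection{Discussion and Open Problems}
We have not optimized the exponents, and for $k=1$ the bound of~\cite{ADKL} has a better logarithmic factor. Must the power of the logarithm grow with $k$? It would also be interesting to treat superpositions of components in place of mixtures, where erasing one qubit can destroy all coherence.

\subsection{Related Work}

\paragraph{Agnostic Tomography}
Efficient algorithms are known for several pure-state classes, including product states~\cite{BBK,BHN} and stabilizer states~\cite{GIKL,CGYZ}. Recent work also treats matrix product states~\cite{CC} and bosonic Gaussian states~\cite{ACC}. From~\cite{ADKL} we take the norm of Section~\ref{sec:norms}, the use of its semidefinite relaxation for filtering, and the idea of measuring in a learned eigenbasis.

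\paragraph{Mixtures of Products}
Non-robust algorithms appear in~\cite{FOS,CM,GJM}. Chen and Moitra~\cite{CM} show that moments of degree $O(k)$ determine a mixture of $k$ products, with a quantitative loss that depends on $n$. For robust learning this loss must be removed, which we do in Section~\ref{sec:obs}.

\subsection{Organization}
Section~\ref{sec:prelim} sets up norms and test polynomials. Section~\ref{sec:obs} proves the structural inequalities and Theorem~\ref{thm:meas}. Section~\ref{sec:local} learns mixtures near a known reference. Section~\ref{sec:global} finds the references and proves Theorems~\ref{thm:main} and~\ref{thm:classical}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Fix $k$, and put $K=2k$ and $r_0=1/(100K^2)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k$. The corruption level $\eta$ is below a sufficiently small constant depending on $k$, and $\ell=\ln(1/\eta)$. \emph{Efficient} means using $O_k((n/\eta)^{\mathrm{poly}(k)})$ time and copies.

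From now on a \emph{mixture} of product states has nonnegative weights summing to at most $1$. A \emph{signed mixture} is an operator $\sum_{a=1}^Kc_a\pi^a$ with product states $\pi^a$, real $c_a$ and $\sum_a|c_a|\le2$. For a product state or distribution, an arrow denotes its tuple of marginals, as in $\vec\pi=(\pi_1,\dots,\pi_n)$. For a tuple $\delta$ and $B\subseteq[n]$, the tuple $\delta|_B$ is obtained by zeroing the sites outside $B$.

Randomized subroutines are amplified so that a union bound covers all calls. Our convex programs are bounded and can be solved to exponentially small error by the ellipsoid method. This does not affect the estimates below, so we treat them as solved exactly.

Color $[n]$ independently and uniformly with $j\ge1$ colors, and call a $j$-set \emph{rainbow} if it meets every color. For any family $(u_S)$,
\begin{equation}\label{eq:rainbow}
\sum_{|S|=j}u_S=\frac{j^j}{j!}\;\E\sum_{S\text{ rainbow}}u_S,\qquad\text{and}\qquad\frac{j^j}{j!}\le e^j .
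\end{equation}

We use three known results.

\begin{fact}[Auerbach's lemma]\label{f:auer}
Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$.
\end{fact}

\begin{fact}[Rosenthal's inequality in Hilbert space~\cite{Pin}]\label{f:ros}
There is a universal $C$ such that, for independent mean-zero random vectors $\xi_i$ and $t\ge2$,
$\E\|\sum_i\xi_i\|^t\le(Ct)^t\big[(\sum_i\E\|\xi_i\|^2)^{t/2}+\sum_i\E\|\xi_i\|^t\big]$.
\end{fact}

\begin{fact}[Grothendieck rounding~\cite{AN}]\label{f:an}
Given unit vectors $u_s,v_t$, one can sample in polynomial time signs $b_s,b'_t$ with $\E\,b_sb'_t=c\ip{u_s,v_t}$ for all $s,t$, where $c=\frac2\pi\ln(1+\sqrt2)>0.56$.
\end{fact}

\subsection{Norms and Adapted Measurements}\label{sec:norms}

Let $Q$ be a product distribution on $\Gamma^n$, with $\Gamma$ finite. Following~\cite{ADKL}, for $\delta\in\R^{[n]\times\Gamma}$ define
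\[
\cT_Q=\Big\{y\in\R^{[n]\times\Gamma}:\|y\|_\infty\le1,\ \sum_{i,s}Q_i(s)y(i,s)^2\le1\Big\},\qquad \|\delta\|_Q=\max_{y\in\cT_Q}\ip{y,\delta}.
\]
Note that $\|\delta\|_\infty\le\|\delta\|_Q\le\|\delta\|_1$. Let $\cT_Q(B)$ be the set of $y\in\cT_Q$ supported on the sites in $B$.

\begin{lemma}\label{lem:norm}
(a) For disjoint $B_1,B_2,\ldots\subseteq[n]$, we have $\sum_l\|\delta|_{B_l}\|_Q^2\le\|\delta\|_Q^2$.
(b) If $\|\delta\|_Q\le1$, there is $\lambda\ge0$ with $\|\lambda\|_1\le1$ such that $m=\vec Q+\lambda$ satisfies $|\delta|\le m$ entrywise and $\sum\delta^2/m\le2$.
\end{lemma}
\begin{proof}
(a) If $y_l\in\cT_Q(B_l)$ and $\sum_lt_l^2=1$, then $\sum_lt_ly_l\in\cT_Q$. Optimize over $y_l$ and $t_l$.

(b) By duality, $\delta=u+v$ with $\|u\|_1+(\sum v^2/\vec Q)^{1/2}\le1$, where $0/0=0$. Take $\lambda=|u|+v^2/\vec Q$. Then $|v|\le\vec Q+v^2/\vec Q$ and $\delta^2/m\le2|u|+2v^2/\vec Q$.
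\end{proof}

A \emph{frame} is a pair $(\sigma,\theta)$ of a product state and a number $\theta\in(0,1]$. For tuples $O$ of Hermitian $2\times2$ matrices and $\delta$ of traceless Hermitian ones, put $\ip{O,\delta}=\sum_i\tr(O_i\delta_i)$ and
\[
\cT_{\sigma,\theta}=\Big\{O:\max_i\|O_i\|\le\theta,\ \sum_i\tr(\sigma_iO_i^2)\le\theta\Big\},\qquad\|\delta\|_{\sigma,\theta}=\max_{O\in\cT_{\sigma,\theta}}\ip{O,\delta}.
\]
A product state $\pi$ is \emph{in range} of the frame if $\|\vec\pi-\vec\sigma\|_{\sigma,\theta}\le r_0$. A mixture or signed mixture is in range if all its components are.

The measurement $M=M_{\sigma,\theta}$ acts independently on each qubit $i$. With probability $1-\theta$ it outputs $\perp$. Otherwise it measures a uniformly random one of $X,Y,Z$, written in an eigenbasis of $\sigma_i$, and outputs the choice and the result. Thus $|\Gamma|=7$. We apply $M$ both to $n$-qubit operators and, site by site, to tuples. Whenever a frame is fixed, $Q$ denotes $M\sigma$.

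\begin{lemma}\label{lem:equiv}
The following hold for all traceless tuples $\delta$.
\begin{enumerate}[label=(\alph*),nosep]
\item From $y\in\cT_Q$ one can compute $O\in\cT_{\sigma,\theta}$ with $\ip{O,\delta}=\ip{y,M\delta}$.
\item For every $O$ there is $y$ with $|y(i,\cdot)|\le\|O_i\|/\theta$, $\sum\vec Qy^2=\frac1{3\theta}\sum_i\tr(\sigma_iO_i^2)$ and $\ip{y,M\delta}=\ip{O,\delta}/3$.
\end{enumerate}
Consequently $\|M\delta\|_Q\le\|\delta\|_{\sigma,\theta}\le3\|M\delta\|_Q$.
\end{lemma}
\begin{proof}
(a) Let $\{E_{i,s}\}$ be the six-outcome POVM used on a retained qubit, and set $O_i=\theta\sum_sy(i,s)E_{i,s}$. Then $\|O_i\|\le\theta$ and $O_i^2\preceq\theta^2\sum_sy(i,s)^2E_{i,s}$. Also $Q_i(s)=\theta\tr(\sigma_iE_{i,s})$, and $M\delta$ vanishes at $\perp$.

(b) In the eigenbasis of $\sigma_i$, split $O_i$ into its diagonal part, a multiple of $X$, and a multiple of $Y$. Each part has norm at most $\|O_i\|$. The cross terms in $O_i^2$ have zero diagonal, so they do not contribute to $\tr(\sigma_iO_i^2)$. Let $y(i,s)$ be $1/\theta$ times the eigenvalue of the part that was measured, and let $y(i,\perp)=0$.
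\end{proof}

\subsection{Admissible Polynomials}

Fix a frame. A \emph{polynomial} is a function $g(x)=\sum_{|S|\le K}g_S(x_S)$ from $\Gamma^n$ to a real Hilbert space, where each $g_S$ has $Q$-mean zero in each of its variables.

\begin{definition}
A polynomial $g$ is \emph{admissible} if, for all $I\subseteq[n]$ and $z\in\Gamma^I$,
\[
\sum_{S\supseteq I}\E_{x\sim Q}\|g_S(z,x_{S\setminus I})\|^2\le1 .
\]
For a linear functional $\Phi$ on real polynomials, let $|\Phi|_*=\max\Phi(g)$ over real admissible $g$.
\end{definition}

This is a bound on the generalized influences of~\cite{KLLM}. It implies $\|g_S(z)\|\le1$ and $\|g(x)\|\le(n+1)^K$. The constraints and the value $\|g(x)\|^2$ are linear in the Gram matrix of the vectors $g_S(z)$. Hence a linear function of $\|g\|^2$ can be maximized over admissible $g$ by a semidefinite program of size $n^{O(K)}$. Likewise, $|\cdot|_*$ is computable by convex programming.

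We view signed measures as functionals. For $\nu\in\R^{[n]\times\Gamma}$ put
$\Psi_\nu(g)=\sum_S\sum_{z\in\Gamma^S}g_S(z)\prod_{i\in S}\nu(i,z_i)$.
If $P$ is a product distribution, then $\Psi_{\vec P-\vec Q}(g)=\int g\,dP$.

If $y_1,\dots,y_j\in\cT_Q$ are supported on disjoint sets of sites and $j\le K$, then
\begin{equation}\label{eq:prodtest}
g(x)=2^{-j}\prod_{l=1}^j\Big(\sum_iy_l(i,x_i)-\ip{y_l,\vec Q}\Big)\ \text{ is admissible, and }\ \int g\,dP=2^{-j}\prod_{l=1}^j\ip{y_l,\vec P-\vec Q}.
\end{equation}

Part (a) of the next lemma is a moment inequality of the kind proved in~\cite{GLZ,KLLM}. We need it under $P$ instead of $Q$.

\begin{lemma}\label{lem:mom}
(a) Let $g$ be admissible and let $P$ be a product distribution with $\|\vec P-\vec Q\|_Q\le1$. Then $(\E_P\|g\|^t)^{1/t}\lesssim t^K$ for all $t\ge2$.
(b) If $\|\nu\|_Q,\|\nu'\|_Q\lesssim1$, then $|\Psi_\nu|_*\lesssim1$ and
$|\Psi_{\nu'}-\Psi_\nu-D\Psi_\nu[\nu'-\nu]|_*\lesssim\|\nu'-\nu\|_Q^2$, where $D$ is the derivative in $\nu$.
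\end{lemma}
\begin{proof}
Let $m=\vec Q+\lambda$ with $\lambda\ge0$ and $\|\lambda\|_1\le1$. Expanding $m$ in each variable and using admissibility gives, for all $I$ and $z$,
\begin{equation}\label{eq:m}
\sum_{S\supseteq I}\int\|g_S(z,\cdot)\|^2\,dm^{\otimes(S\setminus I)}\le\prod_i(1+\|\lambda(i,\cdot)\|_1)\le e .
\end{equation}

(a) Take $m$ from Lemma~\ref{lem:norm}(b) for $\delta=\vec P-\vec Q$, so that $\vec P\le2m$. Suppose $h(i,\cdot)$ has $Q_i$-mean zero for each $i$. By Cauchy--Schwarz, the $P$-mean of $\sum_ih(i,x_i)$ has norm at most $\sqrt2\|h\|_{L^2(m)}$. So Fact~\ref{f:ros} gives, with a universal $C$,
\begin{equation}\label{eq:one}
\E_P\Big\|\sum_ih(i,x_i)\Big\|^t\le(Ct)^t\Big(\|h\|_{L^2(m)}^t+\int\|h\|^t\,dm\Big).
\end{equation}
Now let $B_1,\dots,B_j$ be disjoint, and let $h$ be a Hilbert-valued kernel on $\prod_l(B_l\times\Gamma)$ with $Q$-mean zero in each variable. Assume that fixing any subset of its arguments leaves a function of $L^2(m)$ norm at most $1$. Let $Z_h=\sum_{i_l\in B_l}h((i_1,x_{i_1}),\dots,(i_j,x_{i_j}))$. We claim that
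\[
\E_P\|Z_h\|^t\le\big(2(Ct)^t\big)^j\,\|h\|^2_{L^2(m^{\otimes j})}.
\]
For $j=0$ this says $\|h\|^t\le\|h\|^2$. For $j\ge1$, condition on the sites outside $B_1$ and apply~\eqref{eq:one}. The first term is then bounded by induction, viewing $h$ as a kernel of order $j-1$ with values in $L^2(m)$ of its first argument. For the second term, apply induction for each value of the first argument and integrate. This proves the claim. By~\eqref{eq:m}, it applies to the rainbow terms of each degree of $g/\sqrt e$. Now~\eqref{eq:rainbow} and the triangle inequality give (a).

(b) If $\|\nu\|_Q\le1$, take $m$ from Lemma~\ref{lem:norm}(b) for $\nu$. By Cauchy--Schwarz and~\eqref{eq:m}, the degree-$j$ part of $\nu\mapsto\Psi_\nu(g)$ is at most $\sqrt e\,2^{j/2}$ in absolute value. By polarization, the associated $j$-linear form has norm $\lesssim1$. Both bounds follow.
\end{proof}

By Markov's inequality with $t=\Theta(\ell)$, there is a number $L$ with $1\le L\lesssim\ell^{4K}$ such that, for all admissible $g$ and all $\pi$ in range,
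\begin{equation}\label{eq:tail}
\int\|g\|^2\,\mathbf 1[\|g\|^2>L]\;d(M\pi)\le\eta .
\end{equation}
Splitting integrals at this threshold shows that every signed mixture $f$ in range satisfies
\begin{equation}\label{eq:tvmom}
\Big|\int\|g\|^2\,d(Mf)\Big|\le L\|Mf\|_1+2\eta,\qquad|Mf|_*\le L\|Mf\|_1+2\eta .
\end{equation}

\section{Low-Degree Moments Control Trace Distance}\label{sec:obs}

Let $\cE_\theta$ be the channel that keeps each qubit independently with probability $\theta$, and otherwise replaces it by an orthogonal flag state. Then $\|\cE_\theta f\|_1=\E_S\|f_S\|_1$, where $f_S$ is the marginal of $f$ on the random set $S$ of kept qubits. The measurement $M_{\sigma,\theta}$ factors through $\cE_\theta$.

\subsection{Erasure Loses Only a Polynomial Factor}

\begin{lemma}\label{lem:erase}
Every signed mixture $f$ satisfies $\|f\|_1\le2^K\theta^{-K^2}\|\cE_\theta f\|_1$.
\end{lemma}
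\begin{proof}
Write $f=\sum_ac_a\pi^a$ and color the qubits at random with $K$ colors, obtaining blocks $B_1,\dots,B_K$. Let $R_a$ be the channel that discards $B_a$ and prepares $\bigotimes_{i\in B_a}\pi^a_i$ in its place. These channels commute and $R_a\pi^a=\pi^a$. Hence $\prod_a(\mathrm{id}-R_a)f=0$. Telescoping gives
\[
f=\sum_{a=1}^K\prod_{b<a}(\mathrm{id}-R_b)\,R_af,\qquad\text{so}\qquad\|f\|_1\le\sum_{a=1}^K2^{a-1}\|\tr_{B_a}f\|_1 .
\]
Averaging over colorings yields $\|f\|_1\le2^K\|\cE_{1-1/K}f\|_1$. Marginals of $f$ are again signed mixtures, so we may iterate this $\lceil K\ln(1/\theta)\rceil$ times. The retention probability is then at most $\theta$, and $\|\cE_\theta f\|_1$ is nondecreasing in $\theta$.
\end{proof}

\subsection{Key Structural Inequality}

\begin{proposition}\label{prop:obs}
If a signed mixture $f$ is in range of $(\sigma,\theta)$, then $\|\cE_\theta f\|_1\lesssim|Mf|_*$.
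\end{proposition}
\begin{proof}
Write $f=\sum_ac_a\pi^a$, $\delta^a=\vec\pi^a-\vec\sigma$ and $\Delta^a=M\delta^a$. For $j\ge0$ let
\[
m_j=\max\Big|\sum_ac_a\prod_{l=1}^j\ip{y_l,\Delta^a}\Big|,
\]
where $y_1,\dots,y_j\in\cT_Q$ are supported on disjoint sets of sites. By~\eqref{eq:prodtest}, $\bar m:=\max_{j<K}m_j\le2^K|Mf|_*$.

\emph{Step 1: higher moments decay.} Let $j\ge K$ and $t_{l,a}=\ip{y_l,\Delta^a}$, so $|t_{l,a}|\le r_0$. We have
\[
\sum_ac_a\prod_{l\le K}(t_{l,a}-t_{l,l})\prod_{K<l\le j}t_{l,a}=0,
\]
because the factor $l=a$ vanishes in the $a$-th term. Expanding gives $m_j\le\sum_{s=1}^K\binom Ks r_0^sm_{j-s}$. Put $\beta=2Kr_0<1$. Since $(1+\frac1{2K})^K-1<1$, induction gives $m_j\le\beta^{j-K}\bar m$ for all $j\ge0$.

\emph{Step 2: linear terms.} Let $\tilde\sigma_i=\cE_\theta\sigma_i$, and note that $\cE_\theta\delta_i=\theta\delta_i$ for traceless $\delta_i$. For $B\subseteq[n]$ define $J_B(\delta)=\sum_{i\in B}\theta\delta_i\otimes\tilde\sigma_{B\setminus i}$. We claim that
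\begin{equation}\label{eq:lin}
\|J_B(\delta)\|_1\le2\|\delta\|_{\sigma,\theta}\le6\|M\delta\|_Q .
\end{equation}
Let $W$ be Hermitian with $\|W\|\le1$, and set $W_i=\tr_{B\setminus i}[(I\otimes\tilde\sigma_{B\setminus i})W]-\tr(\tilde\sigma_BW)I$. Then $\|W_i\|\le2$ and $\tr(\tilde\sigma_iW_i)=0$. For $V=\sum_{i\in B}W_i$, Cauchy--Schwarz gives
\[
\tr(\tilde\sigma_BV^2)=\sum_i\tr(\tilde\sigma_iW_i^2)=\tr(\tilde\sigma_BVW)\le\tr(\tilde\sigma_BV^2)^{1/2},
\]
so $\sum_i\tr(\tilde\sigma_iW_i^2)\le1$. Let $W_i'$ be the compression of $W_i$ to the qubit space. Then $\theta\tr(\sigma_iW_i'^2)\le\tr(\tilde\sigma_iW_i^2)$, so $O=(\theta W_i'/2)_{i\in B}$ lies in $\cT_{\sigma,\theta}$. As $\tr(WJ_B(\delta))=2\ip{O,\delta}$, the claim follows.

\emph{Step 3: summing over degrees.} Expand $\cE_\theta f=\sum_{j\ge0}f_j$, where
\[
f_j=\sum_ac_a\sum_{|S|=j}\Big(\bigotimes_{i\in S}\theta\delta_i^a\Big)\otimes\tilde\sigma_{[n]\setminus S}.
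\]
Clearly $\|f_0\|_1=m_0$. For $j\ge1$, \eqref{eq:rainbow} gives $f_j=\frac{j^j}{j!}\E\sum_ac_a\bigotimes_{l=1}^jJ_{B_l}(\delta^a)$, where $B_1,\dots,B_j$ are the color classes.

For each $l$, give the span of the tuples $\delta^a|_{B_l}$ the norm $\|M\cdot\|_Q$. It has dimension at most $K$. Take an Auerbach basis $(e_{l,s})_s$ of it. By Hahn--Banach, the coordinate functionals have the form $\ip{y_{l,s},M\cdot}$ with $y_{l,s}\in\cT_Q(B_l)$. Therefore
\[
\sum_ac_a\bigotimes_lJ_{B_l}(\delta^a)=\sum_{s_1,\dots,s_j}\Big(\sum_ac_a\prod_l\ip{y_{l,s_l},\Delta^a}\Big)\bigotimes_lJ_{B_l}(e_{l,s_l}).
\]
By~\eqref{eq:lin}, $\|f_j\|_1\le(6eK)^jm_j\le(6eK\beta)^j\beta^{-K}\bar m$. Since $6eK\beta<1/2$, these terms sum to at most $2\beta^{-K}\bar m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:meas}}

The statement is trivial unless $\eta$ is below a small constant. Write $f=H-H'=\sum_{a\le K}c_a\pi^a$. On each qubit independently, $N$ draws a uniform label $b\in[K]$, applies the one-qubit factor of $M_{\pi^b,1}$, and records the label and the outcome.

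Let $P^a=N\pi^a$. Let $q^a$ be the entrywise square root of $\vec P^a$, and put $d(a,b)=\|q^a-q^b\|_2$. Join $a$ and $b$ when $d(a,b)^2\le2\ell$, and write $f=\sum_Cf_C$ according to the connected components of this graph. If $a$ and $b$ are not joined, then
\[
\sum_x\min(P^a(x),P^b(x))\le\sum_x\sqrt{P^a(x)P^b(x)}\le e^{-d(a,b)^2/2}\le\eta .
\]
Real numbers satisfy $\sum_C|u_C|\le|\sum_Cu_C|+2\sum_{C\ne C'}\min(|u_C|,|u_{C'}|)$. Applying this pointwise gives
\begin{equation}\label{eq:clusters}
\sum_C\|Nf_C\|_1\lesssim\|Nf\|_1+\eta .
\end{equation}

Fix $C$ and $b\in C$, and let $\sigma=\pi^b$. For $a\in C$ we have $d(a,b)\le K\sqrt{2\ell}$. Let $O\in\cT_{\sigma,\theta}$. Apply Lemma~\ref{lem:equiv}(b) in the frame $(\sigma,1)$, multiply the resulting vector by $3K$, and set it to zero on labels other than $b$. This gives $y$ with $\|y\|_\infty\le3K\theta$ and $\sum\vec P^by^2\le3K\theta$, and
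\[
\ip{O,\vec\pi^a-\vec\sigma}=\ip{y,\,(q^a-q^b)^2+2q^b(q^a-q^b)}\le3K\theta\,d(a,b)^2+2\sqrt{3K\theta}\,d(a,b).
\]
So $f_C$ is in range of $(\sigma,\theta)$ for some $\theta\le1/K$ with $1/\theta\lesssim\ell$. For this $\theta$, the measurement $M_{\sigma,\theta}$ is a post-processing of $N$. Lemma~\ref{lem:erase}, Proposition~\ref{prop:obs} and~\eqref{eq:tvmom} now give $\|f_C\|_1\lesssim\ell^{K^2}L(\|Nf_C\|_1+\eta)$. Summing over $C$ and using~\eqref{eq:clusters} finishes the proof.\qed

\section{Robustly Learning a Mixture in Range of a Known Frame}\label{sec:local}

Throughout this section, $(\sigma,\theta)$ is a known frame and $H=\sum_{a\le k'}w_a\pi^a$ is an unknown mixture in range, with $k'\le k$ known. Let $P=MH$ and $\Delta^a=M(\vec\pi^a-\vec\sigma)$. We have a sampler that returns $x\in\Gamma^n$ with probability $p(x)$ and otherwise rejects, where $\|p-P\|_1\le2\eta$.

\begin{proposition}\label{prop:local}
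There is $\Lambda=\Lambda(\eta)$ with $1\le\Lambda\lesssim L$ and an efficient algorithm that outputs:
\begin{enumerate}[label=(\roman*),nosep]
\item a mixture $\widehat H$ in range, with $k'$ components, such that $|M(\widehat H-H)|_*\le\Lambda\eta$ and $\|\cE_\theta(\widehat H-H)\|_1\le\Lambda\eta$;
\item a list of tuples $(\nu^a)_{a\le k'}$, one of which satisfies $w_a\|\nu^a-\Delta^a\|_Q^2\le\Lambda\eta$ for all $a$.
\end{enumerate}
\end{proposition}

\subsection{Filtering against a Hypothesis}

\begin{lemma}\label{lem:filter}
Given $\kappa\ge\eta$ and a mixture $H_0$ in range with at most $k$ components and $\|MH_0-P\|_1\le\kappa$, one can efficiently compute a functional $\Phi$ with $|\Phi-P|_*\lesssim\sqrt{L\eta\kappa}$.
\end{lemma}
\begin{proof}
We maintain an efficiently computable weight $\omega:\Gamma^n\to[0,1]$, initially $1$. In each round, use fresh samples to estimate all marginals of $\omega p$ on at most $2K$ sites. Do so accurately enough that $\int\|g\|^2\omega\,dp$ and $\int g\,\omega\,dp$ are known to within $\eta$ for every admissible $g$. Then maximize the estimate of
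\[
\int\|g\|^2\omega\,dp-\int\|g\|^2\,d(MH_0)
\]
over admissible $g$. If the maximum is at most $10L\kappa$, output the estimate $\Phi$ of $g\mapsto\int g\,\omega\,dp$. Otherwise let $s=\|g\|^2\mathbf 1[\|g\|^2>L]$ for the maximizer $g$, multiply $\omega$ by $1-s/(n+1)^{2K}$, and repeat.

For the analysis, let $p_{\rm in}=\min(p,P)$ and $p_{\rm out}=p-p_{\rm in}$. Both $p_{\rm out}$ and $P-p_{\rm in}$ have mass at most $2\eta$. In a round that updates $\omega$, \eqref{eq:tvmom} gives $\int\|g\|^2\omega\,dp\ge\int\|g\|^2dP+6L\kappa$. Since $\omega p_{\rm in}\le P$, we obtain
\[
\int s\,\omega\,dp_{\rm out}\ge6L\kappa-2L\eta\ge4\eta,\qquad\text{whereas}\qquad\int s\,\omega\,dp_{\rm in}\le\eta
\]
by~\eqref{eq:tail}. So each update removes more mass from $p_{\rm out}$ than from $p_{\rm in}$, and there are at most $(n+1)^{2K}$ updates.

At termination, $P'=P-\omega p_{\rm in}$ satisfies $0\le P'\le P$ and has mass at most $4\eta$. Let $g$ be real and admissible. Then $\int g^2dP'\le5L\eta$ by~\eqref{eq:tail}. The stopping rule and~\eqref{eq:tvmom} give
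\[
\int g^2\omega\,dp_{\rm out}=\int g^2\omega\,dp-\int g^2dP+\int g^2dP'\le19L\kappa .
\]
Since $\omega p-P=\omega p_{\rm out}-P'$, Cauchy--Schwarz yields $|\Phi(g)-\int g\,dP|\le\eta+\sqrt{38L\eta\kappa}+\sqrt{20L}\,\eta$.
\end{proof}

\subsection{From Second Moments to a List}

\begin{lemma}\label{lem:list}
Given $\tau\ge\eta$ and $\Phi$ with $|\Phi-P|_*\le\tau$, one can efficiently compute a list of tuples $(\nu^a)_{a\le k'}$ with $\|\nu^a\|_Q\lesssim1$, one of which satisfies $w_a\|\nu^a-\Delta^a\|_Q^2\lesssim\tau$ for all $a$.
\end{lemma}
\begin{proof}
Let $v_a=\sqrt{w_a}\Delta^a$, and let $V$ be the span of these vectors.

\emph{Step 1: a partition.} Let $(e_s)$ be an Auerbach basis of $(V,\|\cdot\|_Q)$. Call an interval $B\subseteq[n]$ \emph{light} if $\|e_s|_B\|_Q\le1/(2k)$ for all $s$. For light $B$ and $\delta\in V$ we have $\|\delta|_B\|_Q\le\|\delta\|_Q/2$, and therefore
\begin{equation}\label{eq:dom}
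\|\delta|_B\|_Q\le\|\delta|_{A}\|_Q,\qquad A=[n]\setminus B .
\end{equation}
By Lemma~\ref{lem:norm}(a), at most $4k^3$ disjoint intervals can fail to be light. A greedy left-to-right scan thus partitions $[n]$ into at most $8k^3+1$ intervals, each of which is light or a single site. The algorithm tries all partitions into at most this many intervals.

For each interval $B$ of the correct partition, we will find a subspace $U_B\subseteq\R^{B\times\Gamma}$ of dimension $O(k)$ that is within $\|\cdot\|_Q$-distance $O_k(\sqrt\tau)$ of every $v_a|_B$. For a single site, take the whole space. From now on let $B$ be light.

\emph{Step 2: elimination.} For a bilinear form $F$, let $\|F\|$ be its maximum on $\cT_Q(A)\times\cT_Q(B)$. By~\eqref{eq:prodtest}, $\Phi$ determines a form $F_0$ with $\|F_0-F_0^*\|\le\tau_0:=4\tau$, where
\[
F_0^*(y,y')=\sum_a\ip{y,v_a}\ip{y',v_a}
\]
has rank at most $k$.

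For any $F$ we can find a \emph{pivot}, meaning a feasible pair with $F(y,y')\ge\|F\|/3$. To do so, solve the semidefinite relaxation in which the entries of $y,y'$ are replaced by vectors whose lengths satisfy the same constraints. Keep these lengths, and use Fact~\ref{f:an} to round the directions to signs. The resulting pair is feasible and has expected value at least $0.56\|F\|$, so repetition gives a pivot.

We now perform $k$ steps of cross approximation (cf.~\cite{GT}), stopping early if the form vanishes. With a pivot $(y_t,y'_t)$ of $F_t$, set $F_{t+1}=S_t(F_t)$, where
\[
S_t(F)=F-\frac{F(\cdot,y_t')\,F(y_t,\cdot)}{F(y_t,y_t')} .
\]
Let $U_B$ be the span of the vectors $F_t(y_t,\cdot)$, and put $\tau_t=64^t\tau_0$.

Suppose $\|F_t-F_t^*\|\le\tau_t$ for some $F_t^*$ of rank at most $k-t$, and $\|F_t\|>6\tau_t$. Every $F$ on the segment from $F_t$ to $F_t^*$ has $F(y_t,y_t')\ge\|F_t\|/6$ and $\|F\|\le7\|F_t\|/6$. The derivative of $S_t$ at $F$ in direction $G$ is the form
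\[
(y,y')\mapsto G\Big(y-\frac{F(y,y_t')}{F(y_t,y_t')}\,y_t,\ \ y'-\frac{F(y_t,y')}{F(y_t,y_t')}\,y_t'\Big),
\]
which has norm at most $64\|G\|$. Hence $F^*_{t+1}=S_t(F_t^*)$ is within $\tau_{t+1}$ of $F_{t+1}$, and its rank is one less than that of $F_t^*$. It follows that $\|F_t\|\le6\tau_t$ for some $t\le k$. Moreover $F_0(\cdot,y')=F_t(\cdot,y')$ whenever $y'\perp U_B$. Thus
\begin{equation}\label{eq:resid}
|F_0^*(y,y')|\lesssim\tau\qquad\text{for all }y\in\cT_Q(A),\ y'\in\cT_Q(B)\cap U_B^\perp .
\end{equation}

\emph{Step 3: the subspace is accurate.} For $y'\in\cT_Q(B)\cap U_B^\perp$, let $\delta=\sum_a\ip{y',v_a}v_a\in V$. Since $F_0^*(y,y')=\ip{y,\delta}$, \eqref{eq:dom} and~\eqref{eq:resid} give
\[
\sum_a\ip{y',v_a}^2=\ip{y',\delta}\le\|\delta|_B\|_Q\le\|\delta|_A\|_Q\lesssim\tau .
\]
By duality, each $v_a|_B$ is within $O_k(\sqrt\tau)$ of $U_B$.

Finally, the point of $U_B$ nearest to $\Delta^a|_B$ has norm at most $2r_0$. Enumerate, for every $a$ and $B$, an $\eta$-net of the unit ball of $U_B$, and let $\nu^a$ be the sum of the chosen points over $B$. Since $\|\cdot\|_\infty\le\|\cdot\|_Q\le\|\cdot\|_1$, a grid in an orthonormal basis of $U_B$ gives such a net with $(n/\eta)^{O(k)}$ points.
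\end{proof}

\subsection{Fitting a Proper Hypothesis}

\begin{lemma}\label{lem:fit}
Given $\tau\ge\eta$ and $\Phi$ with $|\Phi-P|_*\le\tau$, one can efficiently compute a mixture $\widehat H$ in range, with $k'$ components, such that $|M\widehat H-P|_*\lesssim\tau$.
\end{lemma}
\begin{proof}
Enumerate the entries $(\nu^a)$ of the list from Lemma~\ref{lem:list}, and all weights $\widehat w_a\in\eta\mathbb Z_{\ge0}$ with sum at most $1$. For each choice, search for one-qubit states $\widehat\pi^a_i$ such that every $\widehat\pi^a$ is in range and
\[
\sum_a\widehat w_a\|\widehat\Delta^a-\nu^a\|_Q^2\le C\tau,\qquad
\Big|\sum_a\widehat w_a\big(\Psi_{\nu^a}+D\Psi_{\nu^a}[\widehat\Delta^a-\nu^a]\big)-\Phi\Big|_*\le C\tau .
\]
Here $\widehat\Delta^a=M((\widehat\pi^a_i-\sigma_i)_i)$ and $C$ is a large constant depending on $k$. All constraints are convex in the matrices $\widehat\pi^a_i$.

Take the correct list entry and the true weights rounded down. By Lemma~\ref{lem:mom}(b), the true components are then feasible. Conversely, take any feasible point for any choice, and let $\widehat H=\sum_a\widehat w_a\widehat\pi^a$. The same lemma shows that $M\widehat H=\sum_a\widehat w_a\Psi_{\widehat\Delta^a}$ is within $O_k(\tau)$ of $\Phi$ in $|\cdot|_*$. So we output the first feasible point found.
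\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Start with $H_0=0$ and $\kappa_0=1$. Given $H_t$ with $\|MH_t-P\|_1\le\kappa_t$, apply Lemma~\ref{lem:filter} and then Lemma~\ref{lem:fit} to obtain $H_{t+1}$. By Proposition~\ref{prop:obs},
\[
\|MH_{t+1}-P\|_1\le\|\cE_\theta(H_{t+1}-H)\|_1\lesssim|M(H_{t+1}-H)|_*\lesssim\sqrt{L\eta\kappa_t}.
\]
We may therefore take $\kappa_{t+1}=C\sqrt{L\eta\kappa_t}$, with $C\ge1$ depending only on $k$. After $O(\log\ell)$ rounds, $\kappa_t\le2C^2L\eta$. One more round gives (i), and the list computed in that round gives (ii).
\end{proof}

\section{Learning Arbitrary Mixtures}\label{sec:global}

\subsection{Finding the Frames}

Put $\Lambda'(\eta)=(600/r_0)^2\Lambda(\eta)$.

\begin{proposition}\label{prop:global}
Suppose $\|\rho-\sum_aw_a\pi^a\|_1\le\eta$ for a mixture with at most $k$ components, all of weight at least $\Lambda'(\eta)\eta$. Using single-qubit measurements, one can efficiently compute a list of states in $\cM_{n,k}$, one of which is within trace distance $O_k(\eta\,\ell^{K^2+4K})$ of $\rho$.
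\end{proposition}

\paragraph{Algorithm Description}
Let $\gamma=r_0/(400k)$ and $\theta_*=c/\ell\le1/2$, where $c>0$ is a small constant depending on $k$. A \emph{node} consists of a frame $(\sigma,\theta)$ with $\theta\le\theta_*$, and fewer than $k$ \emph{tests}. A test is a tuple $O$ of one-qubit observables together with a half-line in $\R$.

A node processes a copy of $\rho$ as follows. Each qubit is independently assigned to learning with probability $\theta$, and to each test with probability $1/(2k)$. Otherwise it is discarded. A test measures $O_i$ on each of its qubits, and passes if $2k$ times the sum of the results lies in its half-line. Learning qubits are measured as retained qubits in $M_{\sigma,\theta}$, and all other sites are reported as $\perp$. The resulting string is returned if all tests pass, and is rejected otherwise.

The root has no tests, $\sigma=(I/2)^{\otimes n}$ and $\theta=\min(r_0/(2n),\theta_*)$. At each node, guess the number $k'$ of components it is responsible for, and run Proposition~\ref{prop:local}. If $\theta=\theta_*$, the node is a leaf and returns $\widehat H$. Otherwise guess one of two moves.
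\begin{itemize}[leftmargin=*]
\item \textbf{Recenter.} Let $\bar\pi_i$ be the one-qubit marginals of $\widehat H/\tr\widehat H$. Continue with the same tests and the frame given by $\sigma_i'=(\sigma_i+\bar\pi_i)/2$ and $\theta'=\min(5\theta/4,\theta_*)$.
\item \textbf{Split.} Guess a list entry $(\nu^a)$, two indices $a,b$, and a multiple $t$ of $\gamma$ in $[-r_0,r_0]$. Find $y\in\cT_Q$ maximizing $\ip{y,\nu^a-\nu^b}$, and convert it to $O\in\cT_{\sigma,\theta}$ by Lemma~\ref{lem:equiv}(a). Create two children with the current frame. Each adds the test $O$ with one of the two half-lines ending at $\ip{O,\vec\sigma}+t$.
\end{itemize}
We allow at most $k-1$ splits and at most $k$ components over all leaves. The candidate is the sum of the leaves' outputs, normalized to trace $1$.

A chain of recentering moves has length $O_k(\log(2n))$, and $k'$ stays fixed along it. So there are $O_k((n/\eta)^{\mathrm{poly}(k)})$ sequences of guesses. We try them all, abandoning any run that fails or exceeds its time bound.

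\begin{proof}[Proof of Proposition~\ref{prop:global}]
We show that some sequence of guesses gives each node a nonempty set $C$ of components such that:
\begin{enumerate}[label=(I\arabic*),nosep]
\item every component in $C$ is in range of the node's frame;
\item every component in $C$ passes each test with probability at least $1-\eta/k$, and for every other component there is a test that it passes with probability at most $\eta/k$.
\end{enumerate}
At the root, $C$ contains all components, and (I1) holds because $\|\vec\pi-\vec\sigma\|_{\sigma,\theta}\le2n\theta$.

Consider a node satisfying both conditions, and let $H_C=\sum_{a\in C}w_a\pi^a$. If rejection is ignored, the returned string is distributed exactly as the outcome of $M$. So by (I2), the node's sampler satisfies $\|p-MH_C\|_1\le2\eta$, and Proposition~\ref{prop:local} applies with $k'=|C|$. Suppose the node is not a leaf, and let $d=\max_{a,b\in C}\|\vec\pi^a-\vec\pi^b\|_{\sigma,\theta}$.

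\emph{Case 1: $d<r_0/20$.} We recenter. Let $w=\tr H_C$ and $\widehat w=\tr\widehat H$. Let $u$ and $\widehat u$ be the normalized weighted averages of the vectors $M(\vec\pi-\vec\sigma)$ over the components of $H_C$ and of $\widehat H$. Tests of degree $0$ and $1$ in~\eqref{eq:prodtest} give $|w-\widehat w|\le\Lambda\eta$ and $\|wu-\widehat w\widehat u\|_Q\le2\Lambda\eta$. In particular $\widehat w>0$, and $\|u-\widehat u\|_Q\le3\Lambda\eta/w\le r_0/60$.

By Lemma~\ref{lem:equiv}, the tuple $(\bar\pi_i)$ is within $r_0/20+d\le r_0/10$ of $\vec\pi^a$ in $\|\cdot\|_{\sigma,\theta}$, for every $a\in C$. Hence $\|\vec\pi^a-\vec\sigma'\|_{\sigma,\theta}\le0.55\,r_0$. Since $\sigma_i'\succeq\sigma_i/2$, we have $\cT_{\sigma',\theta'}\subseteq\frac54\sqrt2\,\cT_{\sigma,\theta}$. As $0.55\cdot\frac54\sqrt2<1$, (I1) is preserved. The distribution of each test's result does not depend on the frame, so (I2) is preserved too.

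\emph{Case 2: $d\ge r_0/20$.} We split. By the lower bound on the weights, some list entry has $\|\nu^a-\Delta^a\|_Q\le r_0/600$ for all $a\in C$. Choose it, and choose $a,b$ attaining $d$. Then $\|\Delta^a-\Delta^b\|_Q\ge r_0/60$, so
\[
\ip{O,\vec\pi^a-\vec\pi^b}=\ip{y,\Delta^a-\Delta^b}\ge\frac{r_0}{60}-\frac{4r_0}{600}=\frac{r_0}{100}=4k\gamma .
\]
The values $\ip{O,\vec\pi-\vec\sigma}$, for components $\pi$ in $C$, lie in $[-r_0,r_0]$. There are at most $k$ of them, so two consecutive ones differ by at least $4\gamma$. Choose $t$ between these two, at distance at least $\gamma$ from both. This divides $C$ into two nonempty sets, which we give to the children. Both inherit (I1).

To verify (I2), note that $(O_i^2/\theta)_i\in\cT_{\sigma,\theta}$. So every $\pi$ in range has $\sum_i\tr(\pi_iO_i^2)\le\theta+\theta r_0\le2\theta$. On input $\pi$, the statistic of the new test is thus a sum of independent terms bounded by $2k\theta$, with mean $\ip{O,\vec\pi}$ and variance at most $4k\theta$. By Bernstein's inequality, it deviates from its mean by $\gamma$ with probability at most $2\exp(-\Omega(\gamma^2/(k\theta_*)))$. This is at most $\eta/k$ when $c$ is small enough.

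The sets at the leaves partition the components. At each leaf, Proposition~\ref{prop:local}(i) and Lemma~\ref{lem:erase} give
\[
\|\widehat H-H_C\|_1\le2^K\theta_*^{-K^2}\Lambda\eta\lesssim\eta\,\ell^{K^2+4K}.
\]
Sum over the leaves. Normalization at most doubles the distance to $\rho$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi=c'\epsilon^2$, where $c'>0$ is a small constant depending on $k$. Let $\eta$ be the smallest number of the form $2^j\xi$, $j\ge0$, that is at least $2\,\opt$. We may assume that $\eta$ is below any chosen constant depending on $k$, since otherwise the claimed bound exceeds $1$.

\emph{Removing light components.} Put $\eta_0=\eta$ and $\eta_{j+1}=2\Lambda'(\eta_j)\eta_j$. Start from an optimal mixture, which is within $\eta_0$ of $\rho$ in trace norm. If at stage $j$ some component has weight below $\Lambda'(\eta_j)\eta_j$, delete it. The error is then at most $\eta_{j+1}$. This process stops at some $j\le k$. The hypothesis of Proposition~\ref{prop:global} then holds at level $\eta_j\lesssim\eta\,\ell^{O(k^2)}$.

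The algorithm runs Proposition~\ref{prop:global} for all $O(k\log(1/\xi))$ possible pairs $(\eta,j)$. It pools the candidates and adds the maximally mixed state. Some candidate $H^*$ then satisfies $\trd(\rho,H^*)\le\zeta$, where $\zeta\lesssim\eta\,\ell^{O(k^2)}$.

\emph{Selecting a candidate.} We use the minimum distance estimator~\cite{DL}. For each ordered pair $(H,H')$ of candidates, consider the experiment that applies the measurement $N$ of Theorem~\ref{thm:meas} and accepts its outcome $x$ if $(NH)(x)>(NH')(x)$. This rule is efficiently computable, since $NH$ and $NH'$ are explicit mixtures of product distributions. Estimate the acceptance probability of every experiment to within $\xi$, on $\rho$ by measurement and on every candidate by simulation. Output the candidate $\widehat H$ whose largest estimated discrepancy from $\rho$ is smallest.

This discrepancy is at most $\zeta+2\xi$ for $H^*$, and hence also for $\widehat H$. The experiment for the pair $(\widehat H,H^*)$ therefore shows that $\tvd(N\widehat H,NH^*)\le2\zeta+6\xi$. By Theorem~\ref{thm:meas} and the triangle inequality, $\trd(\rho,\widehat H)\lesssim\eta\,\ell^{O(k^2)}$.

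Either $2\,\opt\le\eta\le4\,\opt$, which gives the first term of the claimed bound, or $\eta=\xi$, in which case the error is at most $\epsilon$ for small enough $c'$. Every step is efficient and uses only single-qubit measurements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Apply Theorem~\ref{thm:main} to $\rho=\sum_xp(x)|x\rangle\langle x|$, which is within $\opt$ of $\cM_{n,k}$. Single-qubit measurements on a copy of $\rho$ can be simulated classically from one sample $x\sim p$. Output the diagonal $\widehat p$ of $\widehat H$. It is a mixture of $k$ product distributions, and $\tvd(p,\widehat p)\le\trd(\rho,\widehat H)$.
\end{proof}

\end{document}
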